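# Scheduling unrelated parallel machines in time $O(nm)+(1/\epsilon)^m(\log(1/\epsilon))^{O(m)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic approximation scheme for minimizing the makespan of $n$ jobs on $m$ unrelated parallel machines. For all $m\ge 2$ and $0<\epsilon\le 1/4$, it finds a non-preemptive schedule within a factor $1+\epsilon$ of the optimum using $O(nm)+(1/\epsilon)^m(\log(1/\epsilon))^{O(m)}$ arithmetic operations. All hidden constants are absolute. The best previous scheme for general $m$, due to Jansen and Mastrolilli, needs $(m/\epsilon)^{O(m)}$ operations in addition to a term linear in $n$. The new bound removes the factor $m^{O(m)}$, so it is $O(nm)+(1/\epsilon)^{O(m)}$ without any assumption relating $\epsilon$ to $m$. It also lowers the exponent of $1/\epsilon$ from $O(m)$ to $m$, up to logarithmic factors.

## 1 Introduction

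An instance $I$ consists of $n$ jobs, $m$ machines, and a processing time $p_{ij}\ge0$ for every machine $i$ and job $j$. A schedule assigns each job to one machine. The load of a machine is the total processing time of its jobs, and the makespan is the largest load. We write $OPT(I)$ for the minimum makespan.

Lenstra, Shmoys, and Tardos [17] found a 2-approximation algorithm that is polynomial in both $n$ and $m$, and showed that a ratio below $3/2$ is NP-hard to achieve. For fixed $m$, the first fully polynomial approximation scheme is due to Horowitz and Sahni [12] and takes time $O(nm(nm/\epsilon)^{m-1})$. Jansen and Porkolab [15] obtained $n(m/\epsilon)^{O(m)}$ by treating long jobs with a dynamic program and short jobs with a linear program. Fishkin, Jansen, and Mastrolilli [10] merged jobs with similar processing times and obtained $O(n)+(\log m/\epsilon)^{O(m^2)}$. Jansen and Mastrolilli [14] combined the two methods and reached $O(n)+(m/\epsilon)^{O(m)}$. (The term $O(n)$ in these bounds treats $m$ as a constant, since the input has $nm$ entries.) Their bound becomes $O(n)+(1/\epsilon)^{O(m)}$ when $\epsilon<1/m$. They proposed two directions for further work: accuracies $\epsilon\ge1/m$, and small numbers of machines. Recent papers [4, 5] still list their bound as the best one for unrelated machines.

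More is known for neighboring problems. For a fixed number of uniformly related machines, Chen, Hu, Lian, Mao, and Zhang [5] recently gave a randomized scheme with running time $\widetilde O(n+(1/\epsilon)^{m-1})$. It uses the fact that the total work is the same in all schedules, which fails on unrelated machines. The case of two unrelated machines is close to the weak approximation of knapsack, where subquadratic algorithms exist [8], and we claim no improvement for $m=2$. Schemes for few machine types [1, 13] describe a machine by the rounded sizes of its large jobs. Enumerating these descriptions for all machines costs $f(\epsilon)^m$, where $f$ is superpolynomial in $1/\epsilon$.

In this paper we obtain the running time
$$O(nm)+(1/\epsilon)^m(\log(1/\epsilon))^{O(m)}$$
for all $m\ge2$ and $0<\epsilon\le1/4$, counting arithmetic operations at unit cost. This addresses both directions proposed in [14]. The bound $(1/\epsilon)^{O(m)}$ no longer needs $\epsilon<1/m$, and for fixed $m$ the running time is $O(n)+\widetilde O((1/\epsilon)^m)$.

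We keep the plan of [14]: reduce the number of jobs, run a dynamic program, and finish with a linear program. Three ideas give the improvement.

1. We group tiny jobs by their normalized speeds, rounded additively. This leaves only $2^{O(m)}(1/\epsilon)^{m-1}$ groups.
2. We use a 2-approximate schedule and one of at most $4^m$ guesses to select $O(m/\epsilon^2)$ critical jobs. All other jobs can be left to the linear program. Since the number of critical jobs is linear in $m$, the dynamic program can run on trees whose depth does not depend on $m$.
3. The dynamic program stores only load vectors near the boundary of the fractional relaxation. The more nodes a tree has, the thinner this boundary layer is, and the two effects cancel.

Merging rounded sets along a tree by sparse convolution is a known technique, used for example in [5, 7]. Near-convexity was exploited for knapsack by Bringmann and Cassis [2]. To add sets inside a boundary layer we cover the layer by Macbeath regions [9, 18], as Jin and Mao [16] do in fixed dimension for Subset Sum. We prove the version that we need, since its dependence on the dimension matters here.

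## 2 Description of the Algorithm

Let $m\ge2$ and $0<\epsilon\le1/4$. Logarithms are to base 2. Let $\delta$ be the largest power of two with $\delta\le\epsilon/11$, and put
$$H=\log(8/\delta^2)=\Theta(\log(1/\epsilon)).$$
We write $O^*(X)$ for $X\cdot H^{O(m)}$. This absorbs factors $2^{O(m)}$ and polynomials in $m$ and $H$. Our aim is the running time $O(nm)+O^*(\delta^{-m})$.

Arithmetic operations, comparisons, and rounding to an integer count as one step each. A rational number or vector is *short* if its encoding length is polynomial in $m$ and $H$. Only the transformations of Section 2.2 work with the input numbers; everything else works with short numbers. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 2.1 Fractional assignments

We allow $p_{ij}=\infty$ to forbid a machine, provided that each job keeps a finite processing time. A *fractional assignment* of a job set $S$ consists of numbers $x_{ij}\ge0$, for the pairs with $p_{ij}<\infty$, such that $\sum_i x_{ij}=1$ for all $j\in S$. Its *load vector* has entries $\sum_j p_{ij}x_{ij}$. A job is *split* if it uses more than one machine. Define
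$$K(S)=\{t\in\mathbb R^m:\ \text{some fractional assignment of $S$ has load vector at most } t\}.$$

This is the convex hull of the load vectors of the schedules of $S$, plus $\mathbb R^m_{\ge0}$. In particular it is *upward closed*: $t\in K(S)$ and $t'\ge t$ imply $t'\in K(S)$. For disjoint sets, $K(S\cup S')=K(S)+K(S')$. Every $t\in K(S)$ is witnessed by an assignment with at most $m$ split jobs, because a basic solution has at most $|S|+m$ positive variables.

A *price query* takes a short vector $w\ge0$. It returns the load vector of a schedule that puts every job $j\in S$ on an allowed machine minimizing $w_ip_{ij}$. It can always be answered in time $O^*(|S|)$.

We use two known results.

* **Optimization and separation** [11, Lemma 6.2.4 and Theorem 6.4.9]. Suppose that a polyhedron in $\mathbb R^m$ is generated by points and rays of encoding length at most $\nu$, and is given by a linear optimization oracle. Then membership of a rational vector $t$ can be decided deterministically in oracle time polynomial in $m$, $\nu$, and the encoding length of $t$.
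* **Rounding** [17]. If $t\in K(S)$ and all finite processing times in $S$ are at most $u$, then a schedule with load vector at most $t+u\mathbf 1$ can be found in polynomial time.

**Lemma 2.1** *Let $S\neq\emptyset$. Suppose that $t$, $|S|$, the finite processing times in $S$, and a common denominator of these times are short.*

*(a) If a price query takes time $\theta$, then we can decide whether $t\in K(S)$ in time $O^*(\theta)$.*

*(b) If $t\in K(S)$, then in time $O^*(|S|)$ we can find a fractional assignment with load vector at most $t$ and at most $m$ split jobs.*

*(c) Suppose in addition that all finite processing times in a subset $S'\subseteq S$ are at most $u$. Then in the same time we can find an assignment with load vector at most $t+u\mathbf 1$ and at most $m$ split jobs, none of them in $S'$.*

**Proof:** A price query minimizes $w\cdot x$ over $K(S)$. If $w$ has a negative entry, the minimum is unbounded along the corresponding unit vector. Thus we have an optimization oracle, and (a) follows.

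For (b), run this test and answer the queries job by job. Let $\sigma_1,\dots,\sigma_r$ be the schedules found, together with one arbitrary schedule. The number $r$ is polynomial in $m$ and $H$. Let $K'$ be the convex hull of their load vectors, plus $\mathbb R^m_{\ge0}$. All oracle answers are also correct for $K'$, and the same bound $\nu$ applies. Since the test accepted, $t\in K'$.

We now maintain at most $2m$ open groups of jobs, starting with the single group $S$. In each round we solve a linear program that chooses, for each open group, a convex combination of $\sigma_1,\dots,\sigma_r$ restricted to that group. Its $m$ capacity constraints require the total load, including the jobs fixed earlier, to be at most $t$. The first program is feasible because $t\in K'$.

In a basic solution, at most $m$ groups use more than one schedule. We fix all other groups to the schedule they use, and halve each remaining group that has more than one job. The next program is feasible, since both halves can inherit the old coefficients. After $O(1+\log|S|)$ rounds, at most $m$ single jobs remain open. Each round takes time $O^*(|S|)$.

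For (c), apply the rounding theorem to the split jobs in $S'$, taking their fractional load vector as the capacity vector. □

### 2.2 Reducing the number of jobs

Let $d_j=\min_i p_{ij}$. Jobs with $d_j=0$ are placed at no cost and removed. We scale the remaining instance so that $\sum_j d_j=m$. Then $1\le OPT(I)\le m$.

A job is *tiny* if $d_j\le\delta/m^2$, and *ordinary* otherwise. There are at most $m^3/\delta$ ordinary jobs. For these we replace processing times above $m$ by $\infty$, and round the others up to multiples of $\delta^2/m^2$. This rounding increases a time by a factor of at most $1+\delta$.

Let $R=m/\delta$. For a tiny job $j$ define
$$\tau_j=\Big(\sum_{i=1}^m \frac1{p_{ij}}\Big)^{-1},\qquad s_{ij}=\Big\lfloor \frac{R\tau_j}{p_{ij}}\Big\rfloor .$$
We call $(s_{1j},\dots,s_{mj})$ the *profile* of $j$. The normalized speeds $\tau_j/p_{ij}$ sum to 1, so every profile $s$ satisfies
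$$R-m<\sum_i s_i\le R. \tag{1}$$

The tiny jobs with profile $s$ are merged into one job, called a *bundle*. Its weight $\mu_s$ is the sum of their values $\tau_j$, rounded up to a multiple of $\gamma=\delta/(R+1)^{m+1}$. Its processing time on machine $i$ is $\mu_s\pi(s_i)$, where
$$\pi(0)=\infty,\qquad \pi(a)=\delta\lceil R/(\delta a)\rceil\quad(1\le a\le R).$$
The function $\pi$ is nonincreasing, and $R/a\le\pi(a)\le\min\{R,(1+\delta)R/a\}$ for $a\ge1$.

The instance $I'$ consists of the rounded ordinary jobs and the bundles. A *solution* of $I'$ is a fractional assignment that splits no ordinary job. Let $OPT(I')$ be the least makespan of a solution.

**Lemma 2.2** *We have $OPT(I')\le(1+5\delta)OPT(I)$. Conversely, a solution of $I'$ with makespan $T$ and at most $m$ split bundles can be turned, in time $O(nm)$, into a schedule of $I$ with makespan at most $T+\delta$.*

**Proof:** Take an optimal schedule $\sigma$ of $I$ and leave its ordinary jobs in place. For a tiny job $j$, write $p=p_{\sigma(j)j}$. Reserve time $2p/R$ for $j$ on every machine, and a further time $p$ on machine $\sigma(j)$. Let $t_{ij}$ be the time reserved for $j$ on machine $i$. Compared with $\sigma$, the load of a machine grows by at most $2m\,OPT(I)/R=2\delta\,OPT(I)$.

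By (1) and $R-m\ge R/2$,
$$\sum_i t_{ij}s_{ij}\ \ge\ (R\tau_j-p)+\frac{2p}{R}(R-m)\ \ge\ R\tau_j .$$
Put $x_{ij}=t_{ij}s_{ij}/\sum_l t_{lj}s_{lj}$. Then $x_{ij}=0$ if $s_{ij}=0$, and $x_{ij}\tau_jR/s_{ij}\le t_{ij}$ otherwise. Assign each bundle according to the average of the fractions $x_{ij}$ of its jobs, weighted by $\tau_j$. Before the rounding of $\pi$ and $\mu_s$, the bundles fit into the reserved time.

The rounding of $\pi$ and of the ordinary jobs costs a factor $1+\delta$. The rounding of the weights adds at most $(R+1)^m\gamma R\le\delta$ to a load. Hence
$$OPT(I')\le(1+\delta)(1+2\delta)OPT(I)+\delta\le(1+5\delta)OPT(I).$$

For the converse, consider a bundle $s$ assigned with fractions $x_{1s},\dots,x_{ms}$. Arrange its jobs as consecutive intervals of lengths $\tau_j$, and cut their union into $m$ pieces in these proportions. Jobs contained in piece $i$ go to machine $i$. They satisfy $p_{ij}\le R\tau_j/s_i\le\tau_j\pi(s_i)$, so together they need no more time than the bundle used there. Over all bundles, at most $m(m-1)$ jobs are cut. Each of them goes to its fastest machine, which adds at most $\delta$ in total. □

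**Lemma 2.3** *There are $O^*(\delta^{1-m})$ bundles. In time $O(nm)+O^*(\delta^{-m})$ we can construct $I'$, together with a data structure that answers price queries for the set of all bundles in time $O^*(1/\delta)$.*

**Proof:** By (1), the number of profiles is at most
$$m\binom{R+m-1}{m-1}\le m\big(e(2/\delta+1)\big)^{m-1}.$$

Tile $\mathbb Z^m_{\ge0}$ by cubes with $1/\delta$ points per side. A profile $s$ lies in the cube with index $c=\lfloor\delta s\rfloor$, and $\sum_i c_i\le m$. Writing the entries of $c$ in unary encodes it in $2m$ bits. We can therefore use $4^m$ arrays with $\delta^{-m}$ cells each, and find the cell of a tiny job in $O(m)$ steps. After collecting the jobs, we compute the weights $\mu_s$ and their $m$-dimensional prefix sums in every cube. By inclusion and exclusion, the total weight in an axis-parallel box is then available in time $O^*(1)$.

In a price query, break ties toward the smaller machine index. A bundle with $s_i=a\ge1$ goes to machine $i$ exactly if every $l\ne i$ satisfies
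$$s_l=0\quad\text{or}\quad w_l\pi(s_l)\ge w_i\pi(a),$$
with strict inequality for $l<i$. Since $\pi$ is nonincreasing, each condition has the form $0\le s_l\le b_l$, and $b_l$ is found by binary search. The profiles in question thus form a box. They contribute $\pi(a)$ times its weight to the load of machine $i$. There are $mR=O^*(1/\delta)$ pairs $(i,a)$. □

### 2.3 Selecting the critical jobs

We will use binary search over the multiples $T$ of $\delta$ in $[1,2m]$. For a given $T$ we describe a procedure that either fails or returns a solution of $I'$ with makespan at most $(1+3\delta)T$. It will not fail if $OPT(I')\le T$.

Divide all processing times in $I'$ by $T$, so that the target is 1. From now on $p_{ij}$ and $d_j$ refer to these times. They meet the requirements of Lemma 2.1.

For ordinary jobs, replace all times above 1 by $\infty$. If these jobs then have no fractional assignment with makespan at most 1, the procedure fails. Otherwise
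$$d_j\le1\ \text{ for all ordinary } j,\qquad \sum_{j\text{ ordinary}}d_j\le m, \tag{2}$$
and Lemma 2.1(c) gives a schedule $h$ of the ordinary jobs with makespan at most 2. We call $h(j)$ the *home* of $j$ and put $q_j=p_{h(j)j}$.

A *guess* is a vector $g$ of $m$ positive integers with $\sum_i g_i\le2m$. There are $\binom{2m}{m}\le4^m$ guesses. Under the guess $g$, an ordinary job is *critical* if
$$q_j>\delta^2/g_{h(j)},$$
and *light* otherwise. For light jobs we replace all times above $\delta$ by $\infty$. The home of a light job stays allowed.

**Lemma 2.4** *Under every guess there are at most $4m/\delta^2$ critical jobs. If the scaled instance $I'$ has a solution with makespan at most 1, then under some guess the restricted instance has a solution with makespan at most $1+\delta$ in which the critical jobs have load vector at most $\mathbf 1$.*

**Proof:** The jobs with home $i$ satisfy $\sum q_j\le2$. Hence at most $2g_i/\delta^2$ of them are critical. Summing over $i$ gives the first claim.

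Fix a solution with makespan at most 1. Let $n_i$ be the number of ordinary jobs with home $i$ that take more than time $\delta$ on their machine in this solution. Then $\sum_i n_i\le m/\delta$, so $g_i=\lfloor\delta n_i\rfloor+1$ defines a guess. Under this guess, move every light job that takes more than time $\delta$ to its home. Machine $i$ receives additional load at most $n_i\delta^2/g_i\le\delta$. No critical job moves. □

### 2.4 Sumsets near the boundary of a convex set

For sets of vectors, let $A_1+A_2=\{a_1+a_2:a_1\in A_1,\ a_2\in A_2\}$. Bringmann, Fischer, and Nakos [3, Theorem 1] show that for nonempty $A_1,A_2\subseteq\{0,\dots,N\}$, this set can be computed deterministically in time $|A_1+A_2|(\log N)^{O(1)}$. We apply their result to subsets of $\{0,\dots,V\}^m$ by reading vectors as integers in base $2V+1$. For short $V$ the time is $O^*(|A_1+A_2|)$.

We will need only the sums that lie in a thin layer. The next lemma finds them without computing the whole sumset.

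**Lemma 2.5** *Let $V,D\ge1$ be short integers. Let $K_1,K_2\subseteq\mathbb R^m_{\ge0}$ be nonempty upward closed polyhedra, let $K=K_1+K_2$, and put*
$$W=\{z\in\{0,\dots,V\}^m:\ z\in K,\ z-D\mathbf 1\notin K\}.$$
*Suppose that in time $\theta\ge1$ we can decide whether a short vector $y$ lies in $K$ and, if so, find short vectors $y_r\in K_r$ with $y=y_1+y_2$.*

*Then $|W|=O^*(V^{m-1}D)$, and $W$ can be listed in time $O^*(\theta V^{m-1}D)$. Given sets $A_r\subseteq K_r\cap\{0,\dots,V\}^m$ for $r=1,2$, we can compute $(A_1+A_2)\cap W$ in time $O^*(|A_1|+|A_2|+\theta V^{m-1}D)$.*

**Proof:** A *diagonal* is a set $z+\mathbb Z\mathbf 1$ with $z\in\mathbb Z^m$. A cube with $N$ lattice points per side meets at most $mN^{m-1}$ diagonals. Since $K$ is upward closed, $W$ meets each diagonal in at most $D$ consecutive points, which binary search finds. This proves the claims about $W$.

Let $K^+=K-\mathbf 1$, which contains $K$. For $y\in W$ define the Macbeath region, centered at the origin,
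$$M(y)=\{u\in\mathbb R^m:\ y+u\in K^+,\ y-u\in K^+\}.$$
It is convex and symmetric, and it contains $[-1,1]^m$. We need four properties.

(i) *The lattice points of $y+M(y)$ belong to*
$$W^+=\{z\in\{-1,\dots,2V+1\}^m:\ z\in K^+,\ z-(2D+2)\mathbf 1\notin K^+\}.$$
Indeed, $u\in M(y)$ implies $|u_i|\le y_i+1$. If $y+u-(2D+2)\mathbf 1$ were in $K^+$, then its midpoint with $y-u$ would be in $K^+$. This would give $y-D\mathbf 1\in K$, a contradiction. Counting along diagonals shows $|W^+|=O^*(V^{m-1}D)$.

(ii) *If $y,y'\in W$ and $y'\notin y+M(y)$, then $y+\frac13M(y)$ and $y'+\frac13M(y')$ are disjoint.* Suppose that $y+u/3=y'+u'/3$ with $u\in M(y)$ and $u'\in M(y')$. The points $y-u$ and $y'+u'$ lie in $K^+$, and their midpoint is $2y-y'$. As also $y'\in K^+$, we get $y'-y\in M(y)$.

(iii) *Let $y=y_1+y_2$ with $y_r\in K_r$. If $a_r\in A_r$ and $x=a_1+a_2\in y+M(y)$, then $a_r\in\lceil y_r\rceil+3M(y)$ for $r=1,2$.* Put $u=a_1-y_1$. Since $y+u=a_1+y_2\in K$, convexity gives $y+u/2\in K$. The points $x-u=y_1+a_2$ and $2y-x$ lie in $K^+$, and their midpoint is $y-u/2$. Hence $u\in2M(y)$. Rounding $y_1$ up changes $u$ by a vector in $[-1,1]^m\subseteq M(y)$. The case $r=2$ is symmetric.

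(iv) *We have $|6M(y)\cap\mathbb Z^m|\le36^m\,|\frac13M(y)\cap\mathbb Z^m|$.* Partition the lattice points of $6M(y)$ by their residues modulo 36. Fix a point $z_0$ in one class. Then $z\mapsto(z-z_0)/36$ maps that class injectively into $\frac13M(y)\cap\mathbb Z^m$.

The algorithm stores $A_1$, $A_2$, and $W$ in search trees and scans $W$. Initially no point is marked. Whenever it meets an unmarked point $y$, it does the following.

1. Find $y_1$ and $y_2$, and list $3M(y)\cap\mathbb Z^m$.
2. Look up the sets $A_r'=A_r\cap(\lceil y_r\rceil+3M(y))$.
3. Compute $A_1'+A_2'$ and report its points that lie in $W$.
4. Mark all points of $W\cap(y+M(y))$.

Every point of $W$ is eventually marked. By (iii), a point of $A_1+A_2$ is reported in the iteration that marks it. So the output is correct.

Membership in a multiple of $M(y)$ takes two tests for $K$. In step 1 we run a breadth-first search from the origin in $4M(y)\cap\mathbb Z^m$, where points at $\ell_\infty$-distance 1 are adjacent. It reaches every nonzero $z\in3M(y)\cap\mathbb Z^m$: with $N=\|z\|_\infty$, the points $\lfloor az/N\rfloor$ for $a=0,\dots,N$ form a path in $3M(y)+[-1,1]^m\subseteq4M(y)$. Each point has fewer than $3^m$ neighbors.

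The sumset in step 3 lies in an integer translate of $6M(y)$. By (iv), one iteration therefore takes time $O^*(\theta\,|\frac13M(y)\cap\mathbb Z^m|)$. By (i) and (ii), these numbers of lattice points sum to at most $|W^+|$ over all iterations. □

### 2.5 Dynamic programming

Fix a guess. Call a vector *realizable* for a job set if it is at least the load vector of some schedule of that set.

Sort the critical jobs by nonincreasing $d_j$ and cut the list into *blocks* of $m$ jobs; the last block may be smaller. By Lemma 2.4 and the bound on the number of ordinary jobs, the number $b$ of blocks satisfies
$$b\le4/\delta^2\qquad\text{and}\qquad b\le m^2/\delta. \tag{3}$$
For each power of two $k$ with $1\le k\le b$, the *class* $G_k$ consists of blocks $k,\dots,2k-1$, where missing blocks are empty. There are at most $H$ classes. Moreover,
$$d_j\le2/k\qquad\text{for all } j\in G_k. \tag{4}$$
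For $k=1$ this follows from (2). For $k\ge2$, at least $(k-1)m$ jobs precede $j$, so (2) gives $d_j\le1/(k-1)$.

Fix a class $G_k$ and make its $k$ blocks the leaves of a complete binary tree. By (3), the tree has at most $H$ levels. For a node $v$, let $k_v$ be the number of leaves below it, let $S_v$ be their set of jobs, and let $K_v=K(S_v)$. Put
$$U=13H^2/\delta,\qquad \beta=2m/k,\qquad D=\lceil\beta U\rceil+4H+1 .$$

A *scale* is a vector $B$ whose entries are powers of two between $1/k$ and 4. There are at most $(H+2)^m=O^*(1)$ scales. The *grid* of $B$ consists of the vectors $x$ with $0\le x\le2B$ for which each $x_i$ is a multiple of $B_i/U$. We write $\lceil x\rceil_B$ for the result of rounding each $x_i$ up to such a multiple. Define the layer
$$W(v,B)=\{x\text{ in the grid of }B:\ x\in K_v,\ x-(D/U)B\notin K_v\}.$$

For every node $v$ and scale $B$ we compute a table $Z(v,B)\subseteq W(v,B)$, from the leaves upward.

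* If $v$ is a leaf, $Z(v,B)$ consists of the points of $W(v,B)$ that are realizable for $S_v$.
* If $v$ has children $v_1,v_2$, let
$$A_r=\{\lceil x\rceil_B:\ x\in Z(v_r,B')\text{ for some scale }B',\ \lceil x\rceil_B\le2B\},$$
and set $Z(v,B)=(A_1+A_2)\cap W(v,B)$.

By induction, every point of $Z(v,B)$ is realizable for $S_v$.

**Lemma 2.6** *All tables of a class can be computed in time $O^*(\delta^{-m})$.*

**Proof:** Measure coordinate $i$ in units of $B_i/U$. Then $W(v,B)$ is the set $W$ of Lemma 2.5 with $V=2U$. (At a leaf, take $K_1=K_v$ and $K_2=\mathbb R^m_{\ge0}$.) Hence every table has $O^*(U^{m-1}D)$ points.

Lemma 2.1 tests whether $y\in K_v$ in time $\theta=O^*(k_v)$; the case $S_v=\emptyset$ is trivial. At an inner node it also provides the decomposition of $y$. We compute a fractional assignment with load vector at most $y$, let $y_1$ be the load vector of $S_{v_1}$ in it, and put $y_2=y-y_1$.

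At a leaf we test each $x\in W(v,B)$ directly. For $i=1,\dots,m$ we determine which subsets of the block fit on machines $1,\dots,i$ with capacities $x_1,\dots,x_i$. As the block has at most $m$ jobs, this takes at most $m3^m$ transitions.

At an inner node we form $A_1$ and $A_2$ in time $O^*(U^{m-1}D)$. Their points are realizable, so $A_r\subseteq K_{v_r}$ and Lemma 2.5 applies.

In both cases, all tables of $v$ take time $O^*(k_vU^{m-1}D)$. Since $\sum_v k_v\le kH$, the total is $O^*(U^{m-1}kD)$. The second bound in (3) gives
$$kD\le2mU+(4H+2)k=O^*(1/\delta).$$
Finally, $U^{m-1}=O^*(\delta^{1-m})$. □

Next we show that the restriction to the layers does not harm the approximation.

**Lemma 2.7** *If $G_k$ has a schedule with load vector $L\le\mathbf 1$, then some table of the root contains a vector $x\le L+(12H/U)\mathbf 1$.*

**Proof:** Among the schedules of $G_k$ with load vector at most $L$, choose one with the smallest sum of loads. Let $L_v$ be the load vector of $S_v$ in this schedule, and define its depth in $K_v$ by
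$$\Delta_v=\max\{\lambda:\ L_v-\lambda\mathbf 1\in K_v\}\ge0 .$$
For an inner node, $K_v=K_{v_1}+K_{v_2}$ implies $\Delta_v\ge\Delta_{v_1}+\Delta_{v_2}$.

At the root we have $\Delta_v\le\beta$. To see this, take a fractional assignment with load vector at most $L_v-\Delta_v\mathbf 1$ and at most $m$ split jobs. Move the split jobs to their fastest machines. By (4), the resulting schedule has load vector at most $L_v+(\beta-\Delta_v)\mathbf 1$. If $\Delta_v>\beta$, this contradicts our choice of schedule.

Now define
$$f_v=L_v+\Big(\frac{\Delta_v}{\beta}+\frac{k_v}{k}\Big)\mathbf 1 .$$
Then $f_v\ge f_{v_1}+f_{v_2}$ at inner nodes, and $\frac1k\mathbf 1\le f_v\le3\cdot\mathbf 1$ at all nodes. Rounding the entries of $f_v$ up to powers of two gives a scale $B_v$ with $f_v\le B_v\le2f_v$.

We claim that if the subtree of $v$ has $\ell$ levels, then $Z(v,B_v)$ contains a vector $x_v$ with
$$x_v\le L_v+\frac{4\ell}{U}f_v. \tag{5}$$
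For the root, this is the statement of the lemma.

At a leaf take $x_v=\lceil L_v\rceil_{B_v}$. It satisfies (5) because $B_v\le2f_v$. At an inner node take $x_v=\lceil x_{v_1}\rceil_{B_v}+\lceil x_{v_2}\rceil_{B_v}$. By induction,
$$x_v\le L_v+\frac{4(\ell-1)}{U}(f_{v_1}+f_{v_2})+\frac2UB_v\le L_v+\frac{4\ell}{U}f_v .$$

It remains to check that $x_v$ is stored. By (5) and $\ell\le H$, we have $x_v\le L_v+(4H/U)B_v\le2B_v$. So $x_v$ lies in the grid of $B_v$, and at an inner node its two summands lie in $A_1$ and $A_2$. It is realizable, so it belongs to $K_v$. Finally, $\beta B_v\ge\Delta_v\mathbf 1$, and therefore
$$x_v-\frac DUB_v\ \le\ L_v-\beta B_v-\frac1UB_v\ \le\ L_v-\Big(\Delta_v+\frac1{kU}\Big)\mathbf 1 .$$
The right side is outside $K_v$ by the definition of $\Delta_v$. Since $K_v$ is upward closed, the left side is outside too. Hence $x_v\in W(v,B_v)$, and so $x_v\in Z(v,B_v)$. □

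**Lemma 2.8** *In time $O^*(\delta^{-m})$ we can compute a set $Z$ of $O^*(\delta^{1-m})$ short vectors that are realizable for the critical jobs. For every schedule of these jobs with load vector $L\le\mathbf 1$, some $z\in Z$ satisfies $z\le L+\delta\mathbf 1$. For a given $z\in Z$, a schedule with load vector at most $z$ can be found in time $O^*(\delta^{-m})$.*

**Proof:** For each class, take the union of its root tables, round all coordinates up to multiples of $1/U$, and discard points outside $[0,2]^m$. Starting from $\{0\}$, add these sets one after another, again discarding points outside $[0,2]^m$. This takes at most $H$ sumset computations of cost $O^*(U^m)$ each. To obtain $Z$, keep for each value of the first $m-1$ coordinates only the point with the smallest last coordinate. Then $|Z|\le(2U+1)^{m-1}$.

Apply Lemma 2.7 to the restriction of the given schedule to each class. With the additional rounding, the error per class is at most $13H/U=\delta/H$. The resulting vectors sum to at most $L+\delta\mathbf 1$, so none of them, and none of their partial sums, leaves $[0,2]^m$. The set $Z$ contains their sum or a smaller vector.

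To recover a schedule, store all intermediate sets and record one source for every rounded point. A point $x\in A_1+A_2$ is decomposed by scanning $A_1$ and looking up $x-a_1$ in $A_2$. This is done once per inner node and once per class. At the leaves we repeat the computation over subsets. The cost is within the bound for constructing the sets. □

### 2.6 Linear programming

Let $S$ consist of the light jobs and the bundles. For each guess and each $z\in Z$, we test whether the following linear program $LP(z)$ is feasible. It has variables only for pairs with $p_{ij}<\infty$.
$$\begin{array}{ll}
\sum_{j\in S}p_{ij}x_{ij}\le1+2\delta-z_i & i=1,\dots,m,\\[2pt]
\sum_{i}x_{ij}=1 & j\in S,\\[2pt]
x_{ij}\ge0. &
\end{array}$$
In other words, we test whether $(1+2\delta)\mathbf 1-z\in K(S)$. If all tests are negative, the procedure fails. At the first positive test we schedule the critical jobs by Lemma 2.8. We assign $S$ by Lemma 2.1(c), with the light jobs as $S'$ and $u=\delta$.

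**Lemma 2.9** *For a given target $T$ the procedure takes time $O^*(\delta^{-m})$. If it succeeds, it returns a solution of $I'$ with makespan at most $(1+3\delta)T$ and at most $m$ split bundles. It succeeds whenever $OPT(I')\le T$.*

**Proof:** A price query for $S$ takes time $O^*(1/\delta)$. We treat the at most $m^3/\delta$ light jobs one by one, and use Lemma 2.3 for the bundles. By Lemma 2.1(a), each test takes time $O^*(1/\delta)$. There are $O^*(\delta^{1-m})$ tests per guess and at most $4^m$ guesses. Computing $Z$ takes time $O^*(\delta^{-m})$ per guess. The home schedule and the final assignment are each constructed once, within the same bound.

In scaled units, the returned solution has load vector at most $z+\big((1+2\delta)\mathbf 1-z\big)+\delta\mathbf 1=(1+3\delta)\mathbf 1$. It splits only bundles, and at most $m$ of them.

Suppose that $OPT(I')\le T$. Take the guess and the solution from Lemma 2.4, and let $L\le\mathbf 1$ be the load vector of its critical jobs. By Lemma 2.8, some $z\in Z$ satisfies $z\le L+\delta\mathbf 1$. In that solution, $S$ has load vector at most
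$$(1+\delta)\mathbf 1-L\le(1+2\delta)\mathbf 1-z.$$
So $LP(z)$ is feasible. □

By Lemma 2.2 we have $OPT(I')\le2m$, so the procedure succeeds for $T=2m$. With $O(\log(m/\delta))$ calls, binary search finds a target $T$ at which it succeeds, such that either $T=1$ or it fails at $T-\delta$. Then
$$T\le\max\{1,\ OPT(I')+\delta\}\le(1+6\delta)OPT(I).$$
Lemma 2.2 converts the solution into a schedule of $I$ with makespan at most
$$(1+3\delta)(1+6\delta)OPT(I)+\delta\le(1+11\delta)OPT(I)\le(1+\epsilon)OPT(I),$$
where we used $18\delta\le1$ and $OPT(I)\ge1$.

The reduction and this conversion are each performed once, so the total time is $O(nm)+\delta^{-m}H^{O(m)}$. Since $1/\delta\le22/\epsilon$, $H=O(\log(1/\epsilon))$, and $\log(1/\epsilon)\ge2$, we obtain the following theorem.

**Theorem 2.1** *There is a deterministic algorithm that, given $n$ jobs, $m\ge2$ unrelated parallel machines, and $0<\epsilon\le1/4$, computes a non-preemptive schedule with makespan at most $(1+\epsilon)OPT(I)$ using*
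$$O(nm)+(1/\epsilon)^m\,(\log(1/\epsilon))^{O(m)}\ \le\ O(nm)+2^{O(m\log(1/\epsilon))}$$
*arithmetic operations. The hidden constants do not depend on $n$, $m$, or $\epsilon$.*

For $\epsilon>1/4$ we run the algorithm with accuracy $1/4$, which takes time $O(nm)+2^{O(m)}$.

## 3 Conclusion

We have removed the factor $m^{O(m)}$ from the running time of [14] and reduced the exponent of $1/\epsilon$ to $m$, up to logarithmic factors. We do not claim that this exponent is optimal. The lower bound of Chen, Jansen, and Zhang [6], which excludes exponents $O(m^{1-c})$ for constant $c>0$, assumes the Exponential Time Hypothesis, and [5] reports preprints that claim to refute that hypothesis. Our result uses no such assumption.

Two questions remain open. Can the exponent $m-1$, known for uniformly related machines [5], be reached on unrelated machines with a running time near-linear in $n$? Can the factor $(\log(1/\epsilon))^{O(m)}$ be replaced by $2^{O(m)}$?

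## References

[1] V. Bonifaci and A. Wiese: Scheduling unrelated machines of few different types, arXiv:1205.0974.

[2] K. Bringmann and A. Cassis: Faster 0-1-knapsack via near-convex min-plus-convolution, *European Symposium on Algorithms*, 2023.

[3] K. Bringmann, N. Fischer, and V. Nakos: Deterministic and Las Vegas algorithms for sparse nonnegative convolution, *ACM-SIAM Symposium on Discrete Algorithms*, 2022; arXiv:2107.07625.

[4] H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang: Approximation algorithms for integer programming with resource augmentation, arXiv:2512.24302.

[5] L. Chen, T. Hu, J. Lian, Y. Mao, and G. Zhang: Faster approximation schemes for scheduling on related machines, arXiv:2612.42845.

[6] L. Chen, K. Jansen, and G. Zhang: On the optimality of approximation schemes for the classical scheduling problem, *ACM-SIAM Symposium on Discrete Algorithms*, 2014; arXiv:1310.0398.

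[7] L. Chen, J. Lian, Y. Mao, and G. Zhang: Approximating Partition in near-linear time, *ACM Symposium on Theory of Computing*, 2024.

[8] L. Chen, J. Lian, Y. Mao, and G. Zhang: Weakly approximating knapsack in subquadratic time, arXiv:2504.15001.

[9] G. Ewald, D.G. Larman, and C.A. Rogers: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, 17 (1970), 1-20.

[10] A. Fishkin, K. Jansen, and M. Mastrolilli: Grouping techniques for scheduling problems: simpler and faster, *Algorithmica*, 51 (2008), 183-199.

[11] M. Grötschel, L. Lovász, and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] E. Horowitz and S. Sahni: Exact and approximate algorithms for scheduling nonidentical processors, *Journal of the ACM*, 23 (1976), 317-327.

[13] K. Jansen and M. Maack: An EPTAS for scheduling on unrelated machines of few different types, arXiv:1701.03263.

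[14] K. Jansen and M. Mastrolilli: Scheduling unrelated parallel machines: linear programming strikes back, Bericht Nr. 1004, Institut für Informatik, Christian-Albrechts-Universität zu Kiel, 2010.

[15] K. Jansen and L. Porkolab: Improved approximation schemes for scheduling unrelated parallel machines, *Mathematics of Operations Research*, 26 (2001), 324-338.

[16] C. Jin and X. Mao: Subset Sum in almost-linear time, arXiv:2610.20742.

[17] J.K. Lenstra, D.B. Shmoys, and É. Tardos: Approximation algorithms for scheduling unrelated parallel machines, *Mathematical Programming*, 46 (1990), 259-271.

[18] A.M. Macbeath: A theorem on non-homogeneous lattices, *Annals of Mathematics*, 56 (1952), 269-293.
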